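# A Short Proof That Cross-Entropy Inverts the Data Generating Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory offers one explanation of why classifiers learn linear representations. Reizinger et al. (2025) showed that, for von Mises–Fisher clusters on a sphere, minimizing cross-entropy recovers the latent variables up to a linear map. Their theorem has four cases, according to whether the embeddings and the classifier weights are normalized. We give a one-page proof that treats all four together. Once the optimality equation is known, substituting the standard basis into it gives linearity, and expanding one square settles both cases with normalized weights. Three cases are proved exactly as stated. The remaining case is false under its printed rank hypothesis, as four points on a circle show. We prove it under the hypothesis that the original argument implicitly uses, and show that this hypothesis is also necessary. The proof therefore covers every configuration of clusters for which the theorem is true.

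## 1 Introduction

A representation is *identifiable* if every minimizer of the training loss agrees with the true latent variables up to a simple transformation. Nonlinear Independent Component Analysis (ICA) obtains such guarantees from classification tasks (Hyvärinen & Morioka, 2016). Reizinger et al. (2025) obtained one for the instance discrimination method DIET (Ibrahim et al., 2024), and hence for supervised learning, under a data generating process (DGP) with clustered latents. Their main theorem identifies both the latents and the cluster centers, and describes what normalization adds.

Their proof has many stages. It shows that the learned map is injective, applies the Borsuk–Ulam theorem, constructs an auxiliary linear map, and checks that this map is well defined. Normalized weights then need two further arguments. One uses circumscribed spheres. The other uses a singular value decomposition (SVD), a case distinction, and two linear systems.

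We show that all of these stages can be dropped. Our **contributions** are:

- We prove the four cases by one substitution and one quadratic identity (Thm. 1, proved in Appx. A).
- We give a counterexample to the printed form of case C3, in which only the weights are normalized (Ex. 1).
- We show that our hypothesis for C3 is the weakest possible. Generically it requires $d(d+3)/2$ clusters in dimension $d$, rather than $2d$ (Thm. 2).

## 2 Background

**Linear identifiability of softmax models.** Two softmax models with equal predictions have equal log-odds. Under a spanning condition, their representations are then linearly related (Khemakhem et al., 2020; Roeder et al., 2021). Later versions appear in Marconato et al. (2025), Nielsen et al. (2026, Thm. 2.2), and Lee & Kondor (2026, Prop. B.4).

The shortest earlier proof we know of is the *pivot argument*. It selects $d$ independent differences of class vectors and inverts the resulting matrix. If spanning is assumed for only one model, it also selects $d$ inputs with independent embeddings and compares ranks. Our linearity step is a shortening of this argument. The results just cited give the unnormalized case, but do not address normalized weights.

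**From linear to orthogonal maps.** It is a known device to read norm constraints as linear equations in a quadratic form. In rigidity theory it links affine flexes to conics at infinity (see Connelly et al., 2017), and our necessity proof adapts the usual construction of such a flex. Carlini et al. (2024) fit an ellipsoid in this way to recover the last layer of a language model.

Closest to us, Gupta et al. (2026, Thm. 5.5) deduce that two contrastive models are orthogonally related when outer products of embeddings span the symmetric matrices. They assume that the inner products of the two models agree. Here the weights also carry an unknown common shift and an unknown temperature, and the shift adds a linear term to the condition.

## 3 Theory

We fix the model in §3.1, state the results in §3.2 and §3.3, and compare proofs in §3.4.

**Motivation.** Earlier proofs build a linear map from the classifier weights and then show that it describes the encoder. However, the latent sphere contains the standard basis, so there is only one linear map that the encoder could induce on it. This suggests the question:

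> *What is left of the proof if we write that map down first?*

### 3.1 Setup

**The cluster-centric DGP.** We use the formal model of Reizinger et al. (2025, Appx. A.2).

**Assumptions 1 (von Mises–Fisher clusters).**

1. The set of classes $\mathscr C$ is finite. The cluster vectors $v_c\in\mathbb S^{d-1}$, $c\in\mathscr C$, form an *affine generator system*: their affine hull is $\mathbb R^d$.
2. The instance label $I$ is uniform on a finite set $\mathscr I$, and a surjection $\mathcal C:\mathscr I\to\mathscr C$ assigns classes to labels. We abbreviate $v_i=v_{\mathcal C(i)}$.
3. Given $I=i$, the latent $z\in\mathbb S^{d-1}$ has density proportional to $e^{\kappa\langle v_i,z\rangle}$, where $\kappa>0$.
4. The observation is $x=g(z)$, where $g:\mathbb S^{d-1}\to\mathbb R^D$ is continuous and injective.

**DIET.** The learner chooses a continuous encoder $f:\mathbb R^D\to\mathbb R^d$, weights $W=(w_i)_{i\in\mathscr I}$ in $\mathbb R^d$, and $\beta>0$ to minimize

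$$
\mathcal L(f,W,\beta)=\mathbb E\left[-\ln\frac{e^{\beta\langle w_I,f(x)\rangle}}{\sum_{j\in\mathscr I}e^{\beta\langle w_j,f(x)\rangle}}\right]. \tag{1}
$$

Write $h=f\circ g$. The *weights are normalized* if $\|w_i\|=1$ for all $i$. The *embeddings are normalized* if $\|f(x)\|=1$ for all observations $x\in g(\mathbb S^{d-1})$. Appx. C treats the variant that imposes this on all of $\mathbb R^D$.

One case needs a further assumption.

**Assumption 2 (No second quadric).** If a symmetric $d\times d$ matrix $S$ and a vector $b\in\mathbb R^d$ satisfy

$$
v_c^\top Sv_c+2b^\top v_c=0\quad\text{for all }c\in\mathscr C, \tag{2}
$$

then $S=0$ and $b=0$.

Geometrically, the unit sphere is the only quadric through the cluster vectors.

### 3.2 Main result: one argument for all four normalizations

**Theorem 1 (Identifiability of latents and cluster vectors).** *Under Assumptions 1, let $(f,W,\beta)$ globally minimize (1) subject to the constraints of one of the cases below. Then there are an invertible matrix $H$ and a vector $\psi$ such that*

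$$
h(z)=Hz,\qquad w_i=\tfrac{\kappa}{\beta}H^{-\top}v_i+\psi\qquad\text{for all } z \text{ and } i. \tag{3}
$$

*In particular, labels of the same class have the same weight vector. The individual cases are as follows.*

- ***C1*** *(embeddings and weights normalized). $H$ is orthogonal, $w_i=h(v_i)$, and $\beta=\kappa$.*
- ***C2*** *(only embeddings normalized). $H$ is orthogonal and $w_i=\frac\kappa\beta h(v_i)+\psi$.*
- ***C3*** *(only weights normalized). If Assumption 2 holds, there is an orthogonal $\mathcal O$ with $w_i=\mathcal Ov_i$ and $H=\frac\kappa\beta\mathcal O$.*
- ***C4*** *(no normalization). By (3), $h$ is linear and the weights are an invertible affine image of the cluster vectors.*

**Intuition.** At a minimizer, the learned and true log-odds agree. Evaluating them at $e_1,\dots,e_d$ expresses the weights through $H=[h(e_1)\ \cdots\ h(e_d)]$, and the weights then determine $h$ everywhere else. If the weights have unit norm, (3) places the cluster vectors on an ellipsoid. The conclusions of C1 and C3 say that this ellipsoid is the unit sphere. The complete proof is in Appx. A.

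**The hypothesis of C3.** Thm. 1 contains every conclusion of the formal theorem in Reizinger et al. (2025, Appx. A.2), and its hypotheses differ only in C3. Their main text asks informally for a large and well-spread set of clusters. Their appendix makes this precise by requiring the matrix with rows $(v_c\odot v_c,\ v_c)$ to have rank $2d$, where $\odot$ is the entrywise product.

This *rank condition* is Assumption 2 restricted to diagonal $S$. It does not suffice.

**Example 1 (C3 fails under the rank condition).** Let $d=D=2$ and $g(z)=z$. Take cluster vectors $\pm e_1,\pm e_2$, with one label each. Eq. (2) reads $S_{jj}\pm2b_j=0$, so the rank condition holds. Put

$$
M=\begin{pmatrix}1&3/5\\0&4/5\end{pmatrix},\qquad w_i=Mv_i,\qquad f(x)=M^{-\top}x,\qquad\beta=\kappa .
$$

The columns of $M$ are unit vectors, so the weights are normalized. The logits equal $\kappa\langle v_i,z\rangle$, so the model predicts the true posterior and is a global minimizer. Yet $\langle Me_1,Me_2\rangle=3/5$. Hence the weights are not an orthogonal image of the cluster vectors, and $h$ is not a multiple of an orthogonal map.

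The original proof rotates the cluster vectors by an SVD factor that depends on the minimizer, and then applies the rank condition to the rotated vectors. The condition is not rotation invariant, so that step implicitly assumes it in every orthonormal frame. The next theorem shows that this is exactly Assumption 2, and that nothing weaker will do. It is proved in Appx. B and is not used in the proof of Thm. 1.

**Theorem 2 (Assumption 2 is sharp).** *Let Assumptions 1 hold.*

- *(a) If Assumption 2 fails, then case C3 has a global minimizer that violates both of its conclusions.*
- *(b) Assumption 2 holds if and only if $\{Rv_c\}$ satisfies the rank condition for every orthogonal $R$.*
- *(c) Let $d\ge2$. Assumption 2 fails whenever $|\mathscr C|<d(d+3)/2$. If $|\mathscr C|\ge d(d+3)/2$, it holds almost surely for cluster vectors drawn independently from a density on the sphere.*

### 3.3 Supervised classification

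Taking $\mathscr I=\mathscr C$ and $\mathcal C=\mathrm{id}$ in case C4 gives the second theorem of Reizinger et al. (2025).

**Corollary 1.** *Under Assumptions 1 with one label per class, $f\circ g$ is linear for every global minimizer of the supervised cross-entropy loss.*

### 3.4 The genealogy of the proof

All the proofs in Tab. 1 begin with equality of log-odds, and our Step 1 is the first step of Reizinger et al. in condensed form. The savings come afterwards. Compared with the pivot argument, we select no basis of labels, and a single matrix gives both formulas in (3). Compared with the original treatment of normalized weights, one identity replaces two separate arguments.

**Table 1: What each proof uses once the log-odds are known to agree.**

| Task | Reizinger et al. | Pivot argument | This paper |
|---|---|---|---|
| Linearity (3) | injectivity, Borsuk–Ulam, well-definedness of an auxiliary map | select $d$ labels and $d$ inputs, invert, compare ranks | substitute $z=e_j$ |
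| C1 | uniqueness of a circumscribed sphere | not treated | identity (5) |
| C3 | SVD, case distinction, rescaling, two linear systems | not treated | identity (5) |

## 4 Discussion

**Limitations.** Like the original, Thm. 1 concerns exact minimizers of the population loss, with embedding dimension equal to latent dimension. It gives no guarantee for finite samples or approximate optimization.

**Implications for Deep Learning.** Linear recovery needs only $d+1$ affinely independent clusters, and normalizing the embeddings makes the recovery orthogonal. Normalizing only the weights guarantees this only with quadratically many clusters. Two simulated settings in Reizinger et al. (2025, Tab. 2), $(d,|\mathscr C|)=(5,10)$ and $(20,100)$, lie below the respective thresholds of 20 and 230. In those settings the loss with normalized weights has non-orthogonal global minimizers.

**Conclusion.** Beyond the standard description of cross-entropy minimizers, the theorem needs only elementary linear algebra. The short proof also yields the exact hypothesis under which normalized weights force orthogonality.

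## A Identifiability of latents and cluster vectors

The proof uses two textbook facts, both of which the original proof also uses.

- *Gibbs' inequality.* For distributions on a finite set, $\mathrm{KL}(p\,\|\,q)\ge0$, with equality exactly when $p=q$.
- *Tietze's theorem.* A continuous map from a closed subset of $\mathbb R^D$ to $\mathbb R^d$ extends continuously to $\mathbb R^D$.

*Proof of Theorem 1.*

**Step 1: Minimizers match the true log-odds.** The labels are uniform, and the normalizing constant of the latent density does not depend on the unit vector $v_i$. So the true posterior is $p(i\mid z)\propto e^{\kappa\langle v_i,z\rangle}$. The model predicts $q(i\mid z)\propto e^{\beta\langle w_i,h(z)\rangle}$, and

$$
\mathcal L=\mathcal L^*+\mathbb E_z\,\mathrm{KL}\big(p(\cdot\mid z)\,\|\,q(\cdot\mid z)\big),\qquad \mathcal L^*=\mathbb E[-\ln p(I\mid z)].
$$

Since the sphere is compact, $g^{-1}$ is continuous on the closed set $g(\mathbb S^{d-1})$. It therefore extends to a continuous $F:\mathbb R^D\to\mathbb R^d$. The triple $(F,(v_i),\kappa)$ is admissible in all four cases and has $q=p$.

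Hence an admissible triple is a minimizer exactly when $q=p$ almost surely. As $p$ and $q$ are continuous and $z$ has full support, this means $q=p$ everywhere.

Fix a label $k$, and put $a_i=\kappa(v_i-v_k)$ and $u_i=\beta(w_i-w_k)$. Taking log-odds against $k$, the equality $q=p$ is equivalent to

$$
\langle u_i,h(z)\rangle=\langle a_i,z\rangle\qquad\text{for all } i\in\mathscr I,\ z\in\mathbb S^{d-1}. \tag{4}
$$

The $a_i$ span $\mathbb R^d$, because $v_k+\operatorname{span}\{a_i\}$ is the affine hull of the cluster vectors.

**Step 2: Substituting the standard basis.** Let $H=[h(e_1)\ \cdots\ h(e_d)]$. Setting $z=e_1,\dots,e_d$ in (4) gives

$$H^\top u_i=a_i .$$

Since the $a_i$ span $\mathbb R^d$, the matrix $H$ is invertible and the $u_i=H^{-\top}a_i$ also span. Now (4) reads $\langle u_i,h(z)-Hz\rangle=0$, so $h(z)=Hz$.

With $M=\frac\kappa\beta H^{-\top}$ and $\psi=w_k-Mv_k$, the relation $u_i=H^{-\top}a_i$ reads $w_i=Mv_i+\psi$. This proves (3) and **C4**.

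If the embeddings are normalized, $H$ maps unit vectors to unit vectors. It is therefore orthogonal, and $M=\frac\kappa\beta H$. This proves **C2**.

**Step 3: Expanding one square.** Suppose the weights are normalized. Since $\|v_i\|=1$,

$$
0=\|Mv_i+\psi\|^2-1=v_i^\top Sv_i+2b^\top v_i,\qquad S=M^\top M+(\|\psi\|^2-1)\,\mathrm{Id},\quad b=M^\top\psi. \tag{5}
$$

In both remaining cases, this forces $S=0$ and $b=0$:

- In C3, this is Assumption 2.
- In C1, $M$ is a multiple of an orthogonal matrix, so $S=s\,\mathrm{Id}$ for a scalar $s$. Then (5) reads $s+2b^\top v_i=0$. Thus $b$ is orthogonal to every $a_i$, which gives $b=0$ and then $s=0$.

As $M$ is invertible, $b=0$ gives $\psi=0$, and then $S=0$ says that $M$ is orthogonal. Therefore $w_i=Mv_i$ and $H=\frac\kappa\beta M^{-\top}=\frac\kappa\beta M$, which is **C3**. In **C1**, $H$ is orthogonal too, so $\beta=\kappa$ and $w_i=Hv_i$. ∎

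## B Sharpness of the assumption in case C3

*Proof of Theorem 2.*

**(a) Necessity.** Let $(S,b)\ne(0,0)$ satisfy (2). The matrix $S$ is not a multiple of $\mathrm{Id}$, since otherwise the argument for C1 in Step 3 would give $(S,b)=(0,0)$. Scale the pair down so that $\mathrm{Id}+S$ is positive definite, and let $P$ be its symmetric positive definite square root. By (2),

$$
\|Pv_c+P^{-1}b\|^2=1+v_c^\top Sv_c+2b^\top v_c+\|P^{-1}b\|^2=\rho^2,\qquad \rho=\sqrt{1+\|P^{-1}b\|^2}.
$$

With $F$ as in Step 1, set

$$
w_i=\rho^{-1}(Pv_i+P^{-1}b),\qquad f=\rho P^{-1}F,\qquad\beta=\kappa .
$$

These weights are normalized. Moreover $u_i=\rho^{-1}Pa_i$ and $h(z)=\rho P^{-1}z$, so (4) holds and the triple is a global minimizer.

Since $P^2=\mathrm{Id}+S$ is not a multiple of $\mathrm{Id}$, neither $P$ nor $P^{-1}$ is a multiple of an orthogonal matrix. Thus $h$ is not a scaled orthogonal map. If $w_i=\mathcal Ov_i$ for all $i$, taking differences gives $\mathcal O=\rho^{-1}P$, which is not orthogonal.

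**(b) Rotations.** The rank condition for $\{Rv_c\}$ says that (2) has no nonzero solution of the form $(R^\top\Lambda R,\ b)$ with $\Lambda$ diagonal. By the spectral theorem, every symmetric matrix equals $R^\top\Lambda R$ for some orthogonal $R$ and diagonal $\Lambda$.

**(c) Counting.** The pairs $(S,b)$ form a vector space of dimension $m=d(d+3)/2$, and each cluster vector imposes one linear equation. Fewer than $m$ equations leave a nonzero solution.

For a nonzero pair, the function $v\mapsto v^\top Sv+2b^\top v$ does not vanish identically on the sphere. Otherwise, comparing $v$ with $-v$ would give $b=0$ and then $S=0$. The function is real analytic and the sphere is connected for $d\ge2$, so its zero set has measure zero.

Now draw the cluster vectors one at a time. While the solution space is nonzero, fix a nonzero pair in it. The next vector almost surely violates (2) for that pair, so the dimension drops by one. After $m$ draws it is almost surely zero. ∎

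## C Encoders normalized on the whole input space

In C1 and C2 one could instead require $\|f\|=1$ on all of $\mathbb R^D$. For $d=1$ such an encoder is constant, so let $d\ge2$. The conclusions of Thm. 1 still hold. It suffices to show that the infimum of the loss remains $\mathcal L^*$, since any minimizer then satisfies (4), and Steps 2 and 3 apply unchanged.

Let $\sigma(z)=(z_1,\dots,z_{d-1})/(1-z_d)$ be stereographic projection, and define continuous maps $r_n:\mathbb R^d\to\mathbb S^{d-1}$ by

$$
r_n(y)=\sigma^{-1}\!\left(\frac{(y_1,\dots,y_{d-1})}{\max\{1-y_d,\ 1/n\}}\right).
$$

Each $z\in\mathbb S^{d-1}\setminus\{e_d\}$ satisfies $r_n(z)=z$ for all large $n$. The triples $(r_n\circ F,(v_i),\kappa)$ are admissible and their logits lie in $[-\kappa,\kappa]$. By bounded convergence, their losses tend to $\mathcal L^*$.

Under this stricter requirement, however, the infimum is never attained. The map $h:\mathbb S^{d-1}\to\mathbb S^{d-1}$ factors through $\mathbb R^D$, so it is null-homotopic and cannot be orthogonal. This is why §3.1 imposes normalization only on the observations, and why the extension $F$ takes values in $\mathbb R^d$.
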